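# A Simpler Proof of the Roberts–Rosenthal Bound for Independence Samplers

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

The independence sampler (Hastings, 1970; Tierney, 1994) is the Markov chain Monte Carlo algorithm which targets a density $\pi$ using proposals from one fixed density $q$. When the weight function $w=\pi/q$ is not essentially bounded, the chain is not geometrically ergodic (Mengersen and Tweedie, 1996). Roberts and Rosenthal (2011, Theorem 6) showed that, for positive $\pi$ and $q$, its distance to the target distribution $\Pi$ nevertheless satisfies

$$\|P^n(x,\cdot)-\Pi(\cdot)\|\;\le\;\mathbf E\big[(1-\min(m(x),m(Z)))^n\big],$$

where $Z\sim\Pi$, and $m(x)$ is the probability of accepting a proposal from the state $x$.

This paper gives a simpler proof of that bound, at full strength (Theorem 2). Give each proposal a *score*, namely its weight divided by the uniform variable used to test it. A proposal is accepted exactly when its score is at least the current weight, and no proposal weighs more than its own score. So the highest-scoring proposal is accepted from every starting state whose weight does not exceed that score. The bound is just the probability that $x$ or $Z$ is too heavy.

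Section 3 contains the whole proof. As a supplement, Section 4 uses the scores to derive the exact $n$-step law, which gives the bound again without coupling. It also shows that if $w$ is not essentially bounded, then for each fixed $x$ the ratio of the two sides of the bound tends to 1 (Theorem 5).

Earlier proofs follow two coupled chains step by step. Roberts and Rosenthal show that the coupling preserves the order of the two weights, deduce that the chains meet when the heavier one first moves, and then split into cases according to which is heavier. The shortest version we know is in Deligiannidis et al. (2024, Section 3), who also prove that the coupling is maximal. It is the same argument, with the preservation of order left implicit. The bound can also be deduced from the exact transition formula of Smith and Tierney (1996), but that formula needs a proof of its own.

Our ingredients have precedents. The coupling is the one used by Liu (1996) and by Roberts and Rosenthal. For bounded $w$, perfect simulation exploits steps which are accepted from every state (Corcoran and Tweedie, 2002); in effect, we replace the bound on $w$ by the largest observed score. The score is the "priority" of Duffield et al. (2007). Closest to our idea is the "uniform race" of Shin et al. (2026), an algorithm which returns the highest-scoring proposal. They bound its error, and show that its output has the same law as an independence sampler started from $q$. Our contribution is to use the highest score as a coalescence time for the sampler itself, which yields the bound from every starting point.

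## 2. Preliminaries.

Let $\pi$ and $q$ be positive probability densities on a measure space $(\mathcal X,\mathcal F,\nu)$, with probability measures $\Pi$ and $Q$. Put $w=\pi/q$, so that $0<w<\infty$. (Roberts and Rosenthal also take $\nu$ non-atomic and $\pi\ne q$. Our theorems need neither assumption.)

Let $Y_1,Y_2,\ldots\sim Q$ and $U_1,U_2,\ldots\sim\text{Uniform}(0,1)$ be independent of each other and of $X_0$. The sampler evolves by

$$X_i\;=\;\begin{cases}Y_i\,, & U_i\le w(Y_i)/w(X_{i-1})\\ X_{i-1}\,, & \text{otherwise.}\end{cases}\tag{1}$$

In the first case $Y_i$ is *accepted*. From the state $x$, this has probability $m(x)=\mathbf E[\min(1,w(Y_1)/w(x))]$. We write $P^n(x,\cdot)$ for the law of $X_n$ when $X_0=x$, and $\|\mu-\mu'\|=\sup_{A\in\mathcal F}|\mu(A)-\mu'(A)|$.

The chain is reversible with respect to $\Pi$, because

$$\Pi(dx)\,Q(dy)\,\min(1,w(y)/w(x))\;=\;\min(w(x),w(y))\,Q(dx)\,Q(dy)$$

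is symmetric in $x$ and $y$. Hence $\Pi$ is stationary.

## 3. Coupling Bounds.

Define the *score* of the $i^{\rm th}$ proposal to be $S_i=w(Y_i)/U_i$. Since $U_i<1$, and by rearranging (1),

$$w(Y_i)\le S_i\,,\qquad\text{and}\qquad Y_i\text{ is accepted}\iff w(X_{i-1})\le S_i\,.\tag{2}$$

Fix $n\ge1$. Let $M_n=\max(S_1,\ldots,S_n)$, and let $J$ be the first index with $S_J=M_n$. Neither depends on $X_0$. The scores are i.i.d. with $\mathbf P[S_i\ge w(x)]=m(x)$, so

$$\mathbf P[M_n<w(x)]\;=\;(1-m(x))^n,\qquad x\in\mathcal X.\tag{3}$$

**Lemma 1.** *If $w(X_0)\le M_n$, then $X_J=Y_J$.*

**Proof.** The state $X_{J-1}$ is one of $X_0,Y_1,\ldots,Y_{J-1}$. All of these have weight at most $M_n=S_J$: the first by hypothesis, and the others because $w(Y_i)\le S_i$. So $Y_J$ is accepted, by (2). ∎

**Theorem 2.** *For every $x\in\mathcal X$ and $n\ge1$, with $Z\sim\Pi$ independent of the $Y_i$ and $U_i$,*

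$$\|P^n(x,\cdot)-\Pi(\cdot)\|\;\le\;\mathbf P\big[M_n<\max(w(x),w(Z))\big]\;=\;\mathbf E\big[(1-\min(m(x),m(Z)))^n\big].$$

**Proof.** Run (1) from $X_0=x$ and from $X_0'=Z$ with the same $Y_i$ and $U_i$, so that $X_n\sim P^n(x,\cdot)$ and $X_n'\sim\Pi$. Unless $M_n<\max(w(x),w(Z))$, Lemma 1 gives $X_J=Y_J=X_J'$, and hence $X_n=X_n'$. This proves the inequality.

Given $Z$, the exceptional event is the larger of the nested events $\{M_n<w(x)\}$ and $\{M_n<w(Z)\}$. By (3), its conditional probability is the larger of $(1-m(x))^n$ and $(1-m(Z))^n$. This proves the equality. ∎

If $x$ minimises $w$, then the exceptional event is $\{M_n<w(Z)\}$, and (3) gives Corollary 7 of Roberts and Rosenthal:

**Corollary 3.** *If $w(x)=\inf_{y\in\mathcal X}w(y)$, then $\|P^n(x,\cdot)-\Pi(\cdot)\|\le\mathbf E[(1-m(Z))^n]$.*

**Remark.** Replacing $Z$ by a fixed state $z$ in the proof gives the two-point bound $\|P^n(x,\cdot)-P^n(z,\cdot)\|\le(1-\min(m(x),m(z)))^n$.

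**Remark.** The companion lower bound of Roberts and Rosenthal (their Theorem 8) needs no simplification, and we recall their argument for completeness. Suppose $\{x\}$ is a measurable $\Pi$-null set, and let $H=\{y:w(y)>w(z)\}$ for some $z\in\mathcal X$. Started from $x$, the chain can be in $H\setminus\{x\}$ at time $n$ only if one of $Y_1,\ldots,Y_n$ lies in $H$. Hence $\|P^n(x,\cdot)-\Pi(\cdot)\|\ge\Pi(H)-[1-(1-Q(H))^n]$.

## 4. Exact Law and Sharpness.

Nothing in this section is needed for Theorem 2. Its purpose is to show that the largest score determines the $n$-step law exactly, and to measure how much the bound loses.

Let $F(t)=\Pi\{w\le t\}$. When $F(t)>0$, write $\Pi_t=\Pi(\,\cdot\mid w\le t)$, and define a Markov kernel by

$$K_t(x,\cdot)\;=\;\begin{cases}\Pi_t\,, & w(x)\le t\\ \delta_x\,, & \text{otherwise.}\end{cases}$$

**Proposition 4.** *For every $x\in\mathcal X$ and $n\ge1$, we have $F(M_n)>0$ almost surely, and $P^n(x,\cdot)=\mathbf E[K_{M_n}(x,\cdot)]$.*

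**Proof.** Given $Y_1=y$, the score $S_1$ has density $w(y)\,t^{-2}$ on $t\ge w(y)$. Therefore

$$\mathbf P[Y_1\in dy,\ S_1\in dt]\;=\;\mathbf 1_{w(y)\le t}\;\Pi(dy)\;t^{-2}\,dt\,.$$

So $S_1$ has density $F(t)/t^2$, whence $F(S_1)>0$ almost surely. Also, given $S_1=t$, the proposal $Y_1$ has law $\Pi_t$ (as in Shin et al., 2026, Proposition 1). By (2), $P=\mathbf E[K_{S_1}]$, and by independence $P^n=\mathbf E[K_{S_1}\cdots K_{S_n}]$.

It remains to check that $K_sK_t=K_tK_s=K_t$ whenever $s\le t$ and $F(s)>0$. Both kernels fix every state of weight greater than $t$. On $\{w\le t\}$, the kernel $K_t$ draws afresh from $\Pi_t$, while $K_s$ preserves both that set and the measure $\Pi_t$. The identities follow, and so $K_{S_1}\cdots K_{S_n}=K_{M_n}$. ∎

**Remark.** Since $K_t(x,dy)\ge\mathbf 1_{\max(w(x),w(y))\le t}\,\Pi(dy)$, Proposition 4 and (3) give the minorisation

$$P^n(x,dy)\;\ge\;\big[1-(1-\min(m(x),m(y)))^n\big]\,\Pi(dy)\,.$$

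Integrating over $A$ and taking the supremum of $\Pi(A)-P^n(x,A)$ proves Theorem 2 again, with no second chain.

**Remark.** Let $\lambda(t)=\mathbf P[S_1<t]$. Then $M_n$ has density $n\lambda(t)^{n-1}F(t)/t^2$, so Proposition 4 reads

$$P^n(x,dy)\;=\;\Big(\int_{\max(w(x),w(y))}^\infty\frac{n\lambda(t)^{n-1}}{t^2}\,dt\Big)\,\Pi(dy)+(1-m(x))^n\,\delta_x(dy)\,.$$

This is the formula of Smith and Tierney (1996); see also Wang (2022, Theorem 4).

For a lower bound we test against sublevel sets of $w$, as Brown (2026) does for chains started from $Q$. Write $B_n(x)$ for the bound in Theorem 2.

**Theorem 5.** *If $\operatorname{ess\,sup}w=\infty$, then for every fixed $x\in\mathcal X$,*

$$\lim_{n\to\infty}\;\|P^n(x,\cdot)-\Pi(\cdot)\|\,/\,B_n(x)\;=\;1\,.$$

**Proof.** Choose $t\ge w(x)$ with $F(t)>0$, and let $C=\{w\le t\}$. If $M_n<t$, then $K_{M_n}(x,C)=1\ge\Pi(C)$. If $M_n\ge t$, then

$$K_{M_n}(x,C)-\Pi(C)\;=\;\frac{F(t)}{F(M_n)}-F(t)\;\ge\;F(t)\,(1-F(M_n))\,.$$

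Taking expectations, and using Proposition 4 and then $t\ge w(x)$,

$$\|P^n(x,\cdot)-\Pi(\cdot)\|\;\ge\;F(t)\,\mathbf P[t\le M_n<w(Z)]\;\ge\;F(t)\,\big(B_n(x)-\lambda(t)^n\big)\,.$$

Now fix $u>t$. We have $\lambda(u)>\lambda(t)$, since the density of $S_1$ is positive on $[t,u]$, and $F(u)<1$ by hypothesis. Also

$$B_n(x)\;\ge\;\mathbf P[M_n<u<w(Z)]\;=\;\lambda(u)^n\,(1-F(u))\;>\;0\,,$$

so $\lambda(t)^n/B_n(x)\to0$. The ratio in the theorem therefore has lower limit at least $F(t)$, and it is at most 1 by Theorem 2. Letting $t\to\infty$ completes the proof. ∎

## 5. Example: Exponential Distributions.

Take $\pi(x)=e^{-x}$ and $q(x)=ke^{-kx}$ on $[0,\infty)$, with $k>1$, as in Roberts and Rosenthal (2011, Section 4). The weight is unbounded and is smallest at 0. Direct integration gives $m(x)=ke^{-(k-1)x}-(k-1)e^{-kx}$. Since $e^{-Z}$ is uniform,

$$B_n(0)\;=\;\int_0^1\big(1-kz^{k-1}+(k-1)z^k\big)^n\,dz\,.$$

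Following their calculation, substitute $z=v\,n^{-1/(k-1)}$. The integrand is then at most $e^{-v^{k-1}}$, and converges to $e^{-kv^{k-1}}$. Dominated convergence and Theorem 5 give

$$\|P^n(0,\cdot)-\Pi(\cdot)\|\;\sim\;\Gamma\Big(\frac{k}{k-1}\Big)\,(kn)^{-1/(k-1)},\qquad n\to\infty\,.$$

Thus the rate and constant which they found for the upper bound are those of the true distance.

## 6. Discussion.

Theorem 2 is due to Roberts and Rosenthal, and Section 3 uses their coupling. The simplification lies in the reason why the chains meet:

- The two chains are never compared with each other. There is no monotonicity lemma, no induction to keep their weights in order, and no separate treatment of the heavier and the lighter chain.
- One time $J$, computed from the proposals and uniforms alone, serves at once for all starting states of weight at most $M_n$.
- The bound is the probability of one explicit event: the largest of $n$ i.i.d. scores falls below $\max(w(x),w(Z))$.

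The argument depends on the scores not involving the current state, so it does not extend as it stands to Metropolis–Hastings algorithms with state-dependent proposals.
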